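\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\F{{\mathbb F}}
\def\pp{{\mathfrak p}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\FJ}{FJ}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{remark}{\bf Remark}

\title{Blocking sets, Nichtnegativstellens\"atze with few products,
and exact relaxations of polynomial size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $m$ constraints $g_1,\dots,g_m$ of degree at most $d$ in $n$ real variables.
The Krivine--Stengle certificates, and the exact Fritz John relaxations derived from them in [arXiv:2205.11797], involve all $2^m$ products of the constraints.
We determine which products are needed.
A family of products, viewed as a subset of $\F_2^m$, certifies every polynomial non-negative on $\{g>0\}$, for every $g$, if and only if it meets every affine subspace of codimension at most $n$.
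When it does, certificates of degree $(2md)^{c(n)}$ exist.
For fixed $n$, therefore, $\Theta(m)$ products are necessary and sufficient, and $O(\log (2md))$ random products suffice for any given system.
The same upper bounds hold for non-strict inequalities if boundedly many constraints vanish at each point, and $O(m^2)$ generators suffice without any hypothesis.
As an application, the Fritz John conditions yield exact semidefinite relaxations of polynomial size in every fixed dimension.
\end{abstract}

\tableofcontents

\section{Introduction}

\paragraph{Nichtnegativstellens\"atze and their size.}
Let $g=(g_1,\dots,g_m)$ be real polynomials in $x=(x_1,\dots,x_n)$, and let $S(g)=\{x\in\R^n: g(x)\ge0\}$.
By Krivine \cite{krivine} and Stengle \cite{stengle}, every polynomial $f$ non-negative on $S(g)$ satisfies an identity
\begin{equation}\label{eq:KS}
\sigma f=f^{2k}+\sum_{\alpha\in\{0,1\}^m}\sigma_\alpha g^\alpha,\qquad g^\alpha:=g_1^{\alpha_1}\cdots g_m^{\alpha_m},
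\end{equation}
where $\sigma$ and the $\sigma_\alpha$ are sums of squares.
The cost of searching for \eqref{eq:KS} has two sources.
One is the degree. The best general bound we know in the literature is the tower of five exponentials of Lombardi, Perrucci, and Roy \cite{lpr}.
The other is the number $2^m$ of unknown sums of squares, which makes the search exponential in $m$ whatever the degree.

\paragraph{Representations with fewer products.}
Schm\"udgen's theorem \cite{schmudgen} for compact $S(g)$ also uses all products. Jacobi and Prestel \cite{jp} showed that $2^{m-1}+1$ of them are enough.
Putinar's theorem \cite{putinar} uses only $1,g_1,\dots,g_m$, but it needs the Archimedean condition, and its degrees depend on the coefficients of the data.
See \cite{blomenhofer,zhao} for recent bounds of this kind.

\paragraph{Polynomial optimization and finite convergence.}
Lasserre's hierarchy \cite{lasserre} approximates
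\begin{equation}\label{eq:pop}
f^\star:=\inf_{x\in S(g)}f(x)
\end{equation}
by semidefinite programs.
Under classical optimality conditions, Huang \cite{huang} bounds the order at which it becomes exact in terms of numerical parameters of the data.
Another route to exactness is to add the Karush--Kuhn--Tucker equations \cite{dnp} or the Fritz John equations \cite{mai1}.

For these strengthened hierarchies, Mai \cite{mai2} proved two kinds of bounds.
With all $2^m$ products, the order of exactness is bounded in terms of $n,m,d$ alone, by one tower substituted into another.
With the $m+1$ generators of Putinar's theorem, the bound depends on the coefficients.
This raises the question of how many products a coefficient-free bound requires.

\paragraph{Contribution.}
We identify $\{0,1\}^m$ with $\F_2^m$ and call a subset \emph{$n$-blocking} if it meets every affine subspace of codimension at most $n$.
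For fixed $n$, all degrees in the first four results below are polynomial in $m$ and $d$ and independent of the coefficients.
\begin{enumerate}
\item The products $g^\alpha$, $\alpha\in A$, give a Nichtnegativstellensatz on $\{g>0\}$ for all $g$ if and only if $A$ is $n$-blocking (Theorems \ref{th:iff} and \ref{th:strict}).
For $m\ge n$, the least number of products thus lies between $2^{n-1}(m-n+2)$ and $n2^n(m+1)$.
\item For each given $g$, a set of $O(\log(2md/\delta))$ random products works with probability $1-\delta$ (Theorem \ref{th:strict}). This can be far fewer than the number of constraints.
\item On $S(g)$, the Krivine--Stengle theorems hold with $O(m^2)$ generators, given by formulas that do not depend on $g$.
For generic $g$, they hold with $O(m)$ fixed or $O(\log (2md))$ random products (Theorem \ref{th:closed}).
\item Under the hypotheses of \cite[Theorem 7]{mai2}, the Fritz John conditions give an exact semidefinite relaxation of polynomial size (Theorem \ref{th:pop}).
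\item If only products of fewer than $n/2$ constraints are allowed, the Fritz John hierarchy has no coefficient-free order of exactness, even with a ball constraint (Theorem \ref{th:lower}).
\end{enumerate}
The exponent $c(n)$ in our bounds is very large, and we do not try to optimize it.

The proof has three parts.
First, if an assignment of signs to the products $g^\alpha$ cannot be refuted in low degree, then it is computed by a parity decision tree of depth $n$.
Second, the normalized signatures of the localizing matrices of any linear functional are close to a linear combination of sign patterns of real points.
There are few such patterns, so we need to distinguish cases only on a subspace of $\F_2^m$ of logarithmic dimension.
These two parts give identities of rational functions.
Third, a translation argument makes these identities available modulo every prime ideal, which leads to \eqref{eq:KS}.

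\paragraph{Origin of the tools.}
The first part rests on the local--global principle of Br\"ocker \cite{brocker} and Prestel \cite{prestel}.
The recursive structure of semiorderings behind it is classical; see \cite{prestel,efrat}.
Tsen--Lang counting was used for degree bounds in real geometry by Bur\'esi and Mah\'e \cite{buresi}.
The second part makes quantitative the use of transfers in the Milnor--Scharlau exact sequence \cite[Chapter 6]{scharlau}.
Signatures of Hankel forms were used for degree bounds on finite sets and curves in \cite{bgp,bsv}.
Case distinctions, Hermite forms, and algebraic versions of Thom's lemma are central in \cite{lpr}.
Elementary symmetric functions of the constraints appear in \cite{averkovhenk}.

\paragraph{Organization.}
Section \ref{sec:prelim} develops the tools, and Section \ref{sec:rep} proves the representations.
Section \ref{sec:pop} applies them to the Fritz John hierarchy.
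Section \ref{sec:lower} contains the negative result for short products.

\section{Preliminaries}\label{sec:prelim}

Throughout, $n\ge1$ is fixed, $m,d\ge1$, and the constraints $g_j$ are non-zero polynomials.
We write $\poly(N)$ for any quantity bounded by $(2N)^c$, where $c$ depends only on $n$.

\subsection{Quadratic modules, ideals, and relations}

Let $\R_D[x]$ be the space of polynomials of degree at most $D$, and let $\Sigma^2[x]$ be the cone of sums of squares.
For a finite family $G$ of polynomials and $h=(h_1,\dots,h_l)$, put
\[
Q_r(G):=\Big\{\sigma_0+\sum_{a\in G}\sigma_aa:\ \sigma_0,\sigma_a\in\Sigma^2[x]\Big\},\qquad
I_r(h):=\Big\{\sum_j\psi_jh_j:\ \psi_j\in\R[x]\Big\},
\]
where every summand has degree at most $2r$.
The real zero set of $h$ is $V(h)$.
For $A\subset\F_2^m$, put $g_A:=\{g^\alpha:\alpha\in A\}$.

A \emph{relation} for a finite set $\Gamma$ of non-zero polynomials is an identity $\sum_{a\in\Gamma}\sigma_aa=0$ with $\sigma_a\in\Sigma^2[x]$ not all zero.
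Its degree is $\max_a\deg(\sigma_aa)$.
Let $\iota(\Gamma)$ be the least degree of a relation, with $\iota(\Gamma)=\infty$ if there is none.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item For $a\ne0$, we have $\iota(\Gamma)\le\iota(\Gamma\cup\{a\})+\iota(\Gamma\cup\{-a\})$.
\item Let $\pp$ be a prime ideal of $\R[x]$, possibly zero, and let $D\ge0$.
Then either $\sum_\nu a_\nu q_\nu^2\in\pp$ for some non-empty finite family with $a_\nu\in\Gamma$ and $q_\nu\in\R_D[x]\setminus\pp$, or there is a linear functional $L$ on $\R[x]$ that vanishes on $\pp$ and satisfies $L(aq^2)>0$ for all $a\in\Gamma$ and $q\in\R_D[x]\setminus\pp$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write two relations as $u_1+\sigma_1a=0$ and $u_2-\sigma_2a=0$, where $u_1,u_2$ involve only $\Gamma$.
If some $\sigma_i$ is zero, we already have a relation for $\Gamma$.
Otherwise $\sigma_2u_1+\sigma_1u_2=0$ is one.

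For the second statement, let $a$ range over $\Gamma$ and $q$ over the unit sphere of $\R_D[x]/(\pp\cap\R_D[x])$.
The classes of $aq^2$ form a compact set in a finite-dimensional subspace of $\R[x]/\pp$.
Its convex hull either contains $0$ or is strictly separated from $0$.
\end{proof}

\subsection{Blocking sets and parity decision trees}\label{sec:block}

The vectors with at most $k$ non-zero coordinates form a $k$-blocking set, because a solvable system of $k$ linear equations has such a solution.
There are much smaller ones.
The space $\F_2^m$ has at most $2^{k(m+1)}$ affine subspaces of codimension at most $k$, so a random choice gives a $k$-blocking set with at most $k2^k(m+1)$ elements.
Conversely, if $m\ge k\ge 1$, a $k$-blocking set affinely spans each coset of a subspace of codimension $k-1$. It therefore has at least $2^{k-1}(m-k+2)$ elements.
See \cite{bdgp,bt} for finer bounds and explicit constructions.
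Linear surjections map $k$-blocking sets to $k$-blocking sets.

Let $s$ be a $\pm1$-valued function on an affine space over $\F_2$.
It has \emph{depth} $0$ if it is constant.
It has depth at most $k$ if its restrictions to the level sets of some linear form have depth at most $k-1$.
Composition with an affine map does not increase depth.
Put
\[
W:=2^{2^n}.
\]
A function $s$ of depth at most $n$ on a vector space has the following properties.
\begin{itemize}
\item[(D1)] Every point lies in an affine subspace of codimension at most $n$ on which $s$ is constant.
\item[(D2)] The function $s$ depends on at most $2^n$ linear forms. Hence it has at most $W$ distinct translates. It has at most $W$ non-zero Fourier coefficients $\hat s(\chi):=\mathbb E_\alpha\, s(\alpha)\chi(\alpha)$, and they are integer multiples of $1/W$.
\end{itemize}

Each $x\in\R^n$ at which no $g_j$ vanishes defines a character $\alpha\mapsto\sign g^\alpha(x)$ of $\F_2^m$.
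Let $X(g)$ be the set of these characters.
By Warren \cite{warren}, $|X(g)|\le\poly(md)$ when $g_j\in\R_d[x]$.

We call $A\subset\F_2^m$ \emph{sufficient for $g$} if the following holds: every function of depth at most $n$ with Fourier support in $X(g)$ that equals $1$ on $A$ equals $1$ everywhere.
We call $A$ \emph{$z$-sufficient for $g$} if, for every $Z\subset\{1,\dots,m\}$ with $|Z|\le z$, the set $\{\alpha\in A:\alpha_j=0\text{ for }j\in Z\}$ is sufficient for $(g_j)_{j\notin Z}$.

\begin{lemma}\label{lem:suff}
Let $g_1,\dots,g_m\in\R_d[x]$, $z\ge0$, and $0<\delta<1$.
Every $(n+z)$-blocking set is $z$-sufficient for $g$.
With probability at least $1-\delta$, so is a set of $O_{n,z}(\log(2md/\delta))$ independent uniform elements of $\F_2^m$.
\end{lemma}

\begin{proof}
Consider a pair $(Z,s)$ as in the definition, with $s$ not identically $1$.
By (D1), the set of $\alpha$ that vanish on $Z$ and satisfy $s(\alpha)=-1$ contains an affine subspace of codimension at most $n+z$ in $\F_2^m$.
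This proves the first assertion.
By (D2), there are at most $(m+1)^z((2W+1)\poly(md))^W$ pairs.
A union bound gives the second.
\end{proof}

\subsection{Sign assignments without short relations}

A diagonal form $\langle c_1,\dots,c_N\rangle$ with non-zero entries in a real field $K$ is \emph{weakly isotropic} if $\sum_i\sigma_ic_i=0$ for sums of squares $\sigma_i\in K$, not all zero.
Given a valuation $v$, group the $c_i$ by the class of $v(c_i)$ modulo $2v(K^\times)$.
Up to a common factor and squares, the entries of each group are units. Their residues define a \emph{residue form}.
We use the Br\"ocker--Prestel principle in the following form; see \cite{brocker}, \cite[\S8]{prestel}, and \cite[Chapter 3]{scharlau}.

\begin{lemma}\label{lem:BP}
Suppose that $\langle c_1,\dots,c_N\rangle$ is not weakly isotropic.
Then either it is definite at some ordering of $K$, or there is a valuation with real residue field for which it has at least two residue forms, none of them weakly isotropic.
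\end{lemma}

Say that a real field $K$ has \emph{type $k$} if every quadratic form of dimension greater than $2^k$ over $K(\sqrt{-1})$ is isotropic.

\begin{lemma}\label{lem:tree}
Let $K$ have type $k\ge1$, let $a_1,\dots,a_M\in K^\times$, and let $s:\F_2^M\to\{\pm1\}$.
If the form $\langle s(\alpha)a^\alpha\rangle_{\alpha\in\F_2^M}$ is not weakly isotropic, then $s$ has depth at most $k$.
\end{lemma}

\begin{proof}
We use induction on $k$.
If the form is definite at an ordering, then $\pm s$ is a character, and $s$ has depth at most $1$.
Otherwise let $v$ be given by Lemma \ref{lem:BP}, with residue field $\bar K$.
The linear map $\alpha\mapsto v(a^\alpha)\bmod 2v(K^\times)$ has rank $r\ge1$. Let $N$ be its kernel.

Since $\bar K$ is real, $v$ extends to $K(\sqrt{-1})$ with the same value group and with residue field $\bar K(\sqrt{-1})$.
Choose $b_1,\dots,b_r\in K^\times$ whose values are independent modulo $2v(K^\times)$.
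If $\psi$ is a diagonal lift of an anisotropic form over $\bar K(\sqrt{-1})$, then $\perp_{\gamma\in\F_2^r}b^\gamma\psi$ is anisotropic. Indeed, the non-zero values of different summands have different valuations.
Thus $r\le k$, and $\bar K$ has type $k-r$.

Choose a basis $(\beta_i)$ of $N$, and write $a^{\beta_i}$ as a unit $u_i$ times a square.
The residue form of a coset $\gamma+N$ is $\langle s(\gamma+\sum_i\epsilon_i\beta_i)\,\bar u^\epsilon\rangle_\epsilon$.
If $r<k$, then $s$ has depth at most $k-r$ on each coset, by induction.
Since $r$ linear forms determine the coset, we are done.

If $r=k$, then $\bar K(\sqrt{-1})$ is quadratically closed, so each element of $\bar K$ is a square up to sign.
Each residue form is then definite.
Hence $s(\gamma+\alpha)=s(\gamma)\chi(\alpha)$ for $\alpha\in N$, with a character $\chi$ of $N$ that does not depend on $\gamma$.
Fixing $k-1$ of the $k$ linear forms leaves a union of two cosets of $N$.
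On this union $s$ is a character up to sign, so one more linear form determines $s$.
\end{proof}

\begin{lemma}\label{lem:local}
For every $M$ there is a constant $C_1=C_1(n,M)$ with the following property.
Let $M'\le M$ and $e\ge1$, and let $a_1,\dots,a_{M'}\in\R_e[x]$ be non-zero.
If $s:\F_2^{M'}\to\{\pm1\}$ has depth greater than $n$, then $\iota(\{s(\alpha)a^\alpha\}_\alpha)\le C_1e$.
\end{lemma}

\begin{proof}
Otherwise there is a single $s$ such that, for each $j\ge1$, some tuple $a^{(j)}$ of degree at most $e_j$ has $\iota>je_j$.
In a non-principal ultrapower of $\R(x)$, let $K$ be the subfield represented by sequences whose numerators and denominators have degree $O(e_j)$.
It is a real field.

We claim that $K$ has type $n$.
Consider an equation $\sum_{i=0}^{2^n}c_iy_i^2=0$ with $c_i\in\C[x]$ of degree at most $e'$, where $e'\ge1$.
If we look for $y_i\in\C[x]$ of degree at most $\kappa e'$, we get $\binom{(2\kappa+1)e'+n}{n}$ homogeneous equations in $(2^n+1)\binom{\kappa e'+n}{n}$ unknowns.
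Fix $\kappa$ with $(2+1/\kappa)^n<2^n+1$.
Then the unknowns outnumber the equations, and there is a non-zero solution.
Applying this for each $j$ proves the claim.

By Lemma \ref{lem:tree}, the form defined by $s$ and $(a^{(j)})_j$ is weakly isotropic over $K$.
Clearing denominators gives relations of degree $O(e_j)$ for infinitely many $j$, a contradiction.
\end{proof}

For a partial function $s$ from $\F_2^m$ to $\{\pm1\}$, let $\Gamma_s$ be the set of all $s(\alpha)g^\alpha$ with $\alpha$ in the domain of $s$.
A subspace of dimension $\ell$ carries $2^{2^\ell}$ sign assignments.
The next lemma distinguishes all these cases at a cost of only $2^{O(\ell)}$.

\begin{lemma}\label{lem:split}
There is $C_2=C_2(n)$ such that, for all $g_1,\dots,g_m\in\R_d[x]$, every subspace $H\subset\F_2^m$ of dimension $\ell$, and every $\Gamma$,
\[
\iota(\Gamma)\le C_2^{\ell+1}\max\Big\{md,\ \max_s\iota(\Gamma\cup\Gamma_s)\Big\},
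\]
where $s$ ranges over the functions of depth at most $n$ on $H$.
\end{lemma}

\begin{proof}
Put $M=(W+1)^2$ and $E=2^{2^M}C_1(n,M)\,md$.
Call a partial function $s$ on $H$ \emph{admissible} if $\iota(\Gamma_s)>E$.

Let $s$ be admissible, and let $U\subset H$ be a subspace of dimension at most $M$.
Applying Lemma \ref{lem:basic}(1) at most $2^M$ times, we extend $s|_U$ to a total function $s'$ on $U$ with $\iota(\Gamma_{s'})>C_1md$.
Take $a_i=g^{\beta_i}$ for a basis $(\beta_i)$ of $U$.
Each $a^\epsilon$ equals $g^{\sum\epsilon_i\beta_i}$ times the square of a polynomial.
So $s'$ has depth at most $n$, by Lemma \ref{lem:local}.

This has the following consequence.
\begin{itemize}
\item[($*$)] For every subspace $H'\subset H$, the points $c$ with $c+H'$ in the domain of $s$ give at most $W$ different functions $u\mapsto s(c+u)$ on $H'$.
\end{itemize}
Indeed, suppose that $W+1$ points give different functions, and choose for each pair a point $u$ that distinguishes them.
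All these points span a subspace $U$ of dimension at most $M$.
Then $s'$ has $W+1$ distinct translates, contrary to (D2).

If $s$ is admissible and total, then ($*$) with $H'=H$ shows that its group of periods has index at most $W$.
So $s$ factors through a projection onto a subspace of dimension at most $2^n\le M$, and $s$ has depth at most $n$.

Now fix a basis of $H$, and let $H_i$ be the span of its first $i$ vectors.
Order $H$ by binary value, so that the cosets of each $H_i$ are intervals.
Let $s$ be admissible with domain an initial segment, and extend it by $0$.
By ($*$), it induces at most $W+2$ different functions on the cosets of $H_i$.
Each function at level $i$ is a pair of functions at level $i-1$.
Thus $s$ is described by $\ell+1$ tables whose sizes depend only on $n$.
The number of such $s$ is therefore at most $C^{\ell+1}$, with $C=C(n)$.

Form a binary tree by assigning signs to the points of $H$ in order, stopping when the assignment is total or not admissible.
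This tree has at most $C^{\ell+1}$ internal nodes, hence at most $C^{\ell+1}+1$ leaves.
By Lemma \ref{lem:basic}(1), $\iota(\Gamma)$ is at most the sum of $\iota(\Gamma\cup\Gamma_s)$ over the leaves.
A leaf that is not admissible contributes at most $E$. Every other leaf is total and has depth at most $n$.
\end{proof}

\subsection{Signatures of localizing matrices}

Fix $D\ge1$ and any linear functional $L$ on $\R[x]$.
For a symmetric $N\times N$ polynomial matrix $\Phi$, define
\[
\tau_L(\Phi):=\frac{\text{signature of the form }q\mapsto L(q^\top\Phi q)\text{ on }\R_D[x]^N}{\dim\R_D[x]}.
\]
Here the signature is the number of positive eigenvalues minus the number of negative ones.
The function $\tau_L$ is odd, and it is additive on orthogonal sums.
If $P$ is an $N\times N$ matrix with entries in $\R_e[x]$ and $\det P\ne0$, then
\begin{equation}\label{eq:cong}
|\tau_L(P^\top\Phi P)-\tau_L(\Phi)|\le 2nNe/D.
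\end{equation}
This is trivial if $e>D$.
Otherwise, $\R_D[x]^N$ and $P\,\R_D[x]^N$ both contain $P\,\R_{D-e}[x]^N$, with codimension at most $(nNe/D)\dim\R_D[x]$.
Restricting a form to a subspace changes its signature by at most the codimension, and \eqref{eq:cong} follows.

Thom's lemma says that distinct real roots of a polynomial are separated by the signs of its derivatives.
We need a single certificate of low degree for this fact.

\begin{lemma}\label{lem:thom}
Let $B$ be a polynomial ring over $\R$.
Let $p\in B[t]$ be monic in $t$, with degree in $t$ and total degree both equal to $k\ge2$.
In $B[\theta,\theta']$, put
\[
u_i:=p^{(i)}(\theta)p^{(i)}(\theta')\quad(1\le i<k),\qquad w:=(\theta'-\theta)u_1\cdots u_{k-1}.
\]
Then $-w^2\equiv\sum_{\alpha\in\{0,1\}^{k-1}}\sigma_\alpha u^\alpha$ modulo $p(\theta')-p(\theta)$, where the $\sigma_\alpha$ are sums of squares of degree $O(k^2)$.
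\end{lemma}

\begin{proof}
Let $T$ be the set of all sums $\sum_\alpha\sigma_\alpha u^\alpha$. It is closed under addition and multiplication.
Put $z=\theta'-\theta$, and $f_i(y)=p^{(i)}(\theta+yz)$ for real $y\in[0,1]$.
Put $w_i=f_i(0)+f_i(1)$ and $\Omega_i=\prod_{j=i}^{k-1}w_j^2$, so that $\Omega_k=1$.
Clearly $\Omega_kf_k(y)f_k(y')=(k!)^2\in T$.
We show by descending induction that
\begin{equation}\label{eq:thom}
\Omega_if_i(y)f_i(y')\in\Omega_{i+1}u_i^2+T\subset T\qquad(1\le i<k,\ 0\le y\le y'\le1).
\end{equation}

Put $Y_1=f_i(y)-f_i(0)$, $Y_2=f_i(y')-f_i(y)$, and $Y_3=f_i(1)-f_i(y')$.
By Gaussian quadrature, each $Y_j$ is $z$ times a non-negative combination of values of $f_{i+1}$ on $[0,1]$.
Hence $\Omega_{i+1}Y_jY_{j'}\in T$ for all $j,j'$.
Moreover,
\[
w_if_i(y)=u_i+f_i(y)^2+Y_1(Y_2+Y_3),\qquad
w_if_i(y')=u_i+f_i(y')^2+(Y_1+Y_2)Y_3.
\]
Multiply these two identities together and by the square $\Omega_{i+1}$.
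A monomial of even degree in $Y_1,Y_2,Y_3$ is a square or a square times some $Y_jY_{j'}$.
This gives \eqref{eq:thom}.
Each term uses the induction hypothesis at most once, so degrees increase by $O(k)$ at each step.

Since $p(\theta')-p(\theta)=z\int_0^1f_1$, quadrature and \eqref{eq:thom} give
\[
\Omega_1\,(p(\theta')-p(\theta))^2\in z^2u_1^2\,\Omega_2+T.
\]
Each $w_i^2-4u_i$ is a square, so $\Omega_2\in4^{k-2}u_2\cdots u_{k-1}+T$.
Multiplying the last display by $4^{2-k}u_2\cdots u_{k-1}$ finishes the proof.
\end{proof}

The bound in the next lemma does not depend on the number of polynomials.

\begin{lemma}\label{lem:sig}
Let $e\ge1$, let $a_1,\dots,a_N\in\R_e[x]$ be non-zero, and let $c_1,\dots,c_N\in\R$.
Suppose that $\sum_ic_i\sign a_i=0$ outside a proper algebraic subset of $\R^n$.
Then, for all $L$ and $D$,
\[
\Big|\sum_ic_i\tau_L(a_i)\Big|\le\frac{\poly(e)}{D}\sum_i|c_i|.
\]
\end{lemma}

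\begin{proof}
We prove the statement for $a_i\in\R[x_1,\dots,x_j]$, and for all $L$ on $\R[x]$, by induction on $j\le n$.
If $j=0$, then $\tau_L(a_i)=\sign(a_i)\tau_L(1)$, and the sum is zero.

Let $j\ge1$. Put $B=\R[x_1,\dots,x_{j-1}]$ and $t=x_j$, and let $F$ be the fraction field of $B$.
We write $\approx$ for equality up to $\poly(e)/D$.
Call a polynomial in $B[t]$ \emph{normalized} if it is monic in $t$ and its degree in $t$ equals its total degree.
We make a linear change of $x_1,\dots,x_j$, remove square factors using \eqref{eq:cong}, and rescale the $a_i$, changing the signs of the $c_i$ as needed.
We may then assume that all $a_i$ are normalized and squarefree.
Their irreducible factors can be taken normalized too.

For normalized $a$, the algebra $E_a=B[\theta]/(a(\theta))$ has a monomial basis over $B$, and reduction to this basis does not raise total degrees.
For a $B$-algebra $E$ with a finite basis and $b\in E[t]$, let $[E;b]$ be the Gram matrix of $(v,v')\mapsto\Tr(bvv')$.
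In monomial bases, all maps used below have matrices with entries of degree $\poly(e)$.

\emph{Step 1: passing to the roots.}
Let $a$ be normalized and squarefree of degree $k\le e$, and let $a'$ be its derivative in $t$.
Put $\epsilon(a)=1$ if $k$ is even, and $\epsilon(a)=0$ otherwise.
We claim that
\begin{equation}\label{eq:step1}
\tau_L(a)\approx\epsilon(a)\tau_L(1)+\sum_{p\mid a}\tau_L\big([E_p;(t-\theta)a'(\theta)]\big),
\end{equation}
where $p$ ranges over the normalized irreducible factors of $a$.

This is trivial for $k=0$.
For $k\ge1$, let $\lambda$ extract the coefficient of $\theta^{k-1}$ in $E_a[t]$, and put $\Lambda(v,v')=\lambda((t-\theta)vv')$.
Euler's formula $\Tr(v)=\lambda(a'(\theta)v)$ shows that $[E_a;(t-\theta)a'(\theta)]$ is the transform of $\Lambda$ under multiplication by $a'(\theta)$.
This multiplication and the map $E_a\to\prod_pE_p$ are both invertible over $F$.
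By \eqref{eq:cong}, the sum over $p$ in \eqref{eq:step1} is $\approx\tau_L(\Lambda)$.

The element $v_0=(a(t)-a(\theta))/(t-\theta)$ satisfies $\lambda(v_0)=1$ and $\Lambda(v_0,v)=a(t)\lambda(v)$.
So in the basis $v_0,\theta^{k-2},\dots,\theta,1$ we have $\Lambda=\langle a(t)\rangle\perp\Lambda_0$, where
\[
\Lambda_0=(\eta_{k-2-i-i'})_{0\le i,i'\le k-2},\qquad \eta_r=0\ \ (r<0),\qquad\eta_0=-1,\qquad\deg\eta_r\le r.
\]
Thus $\Lambda_0$ is the form that takes the coefficient of $y^{k-2}$ in $\eta(y)v(y)v'(y)$, where $\eta(y)=\sum_r\eta_ry^r$.
It is the transform of the constant form with $\eta=-1$ under multiplication by the power series $\sqrt{-\eta(y)}$ modulo $y^{k-1}$.
That constant form has signature $-\epsilon(a)$.
Hence $\tau_L(\Lambda_0)\approx-\epsilon(a)\tau_L(1)$, which proves \eqref{eq:step1}.

Letting $t\to\pm\infty$ in the hypothesis gives $\sum_ic_i\epsilon(a_i)=0$.
Now fix an irreducible factor $p$ of some $a_i$, and let $k$ be its degree.
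Put $E=E_p$, $J=\{i:p\mid a_i\}$, and $b_i=a_i'(\theta)\in E\setminus\{0\}$ for $i\in J$.
For generic $\xi\in\R^{j-1}$, the jump of $\sum_ic_i\sign a_i(\xi,\cdot)$ at a real root $\theta$ of $p(\xi,\cdot)$ is zero. That is,
\begin{equation}\label{eq:jump}
\sum_{i\in J}c_i\sign b_i(\xi,\theta)=0.
\end{equation}
Each $a_i$ has at most $e$ factors, so it is enough to prove
\begin{equation}\label{eq:goal}
\Big|\sum_{i\in J}c_i\tau_L\big([E;(t-\theta)b_i]\big)\Big|\le\frac{\poly(e)}D\sum_{i\in J}|c_i|.
\end{equation}

\emph{Step 2: separating $b_i$ from $t$.}
For $\alpha\in\{0,1\}^{k-1}$, put $P_\alpha=\prod_{\nu=1}^{k-1}p^{(\nu)}(\theta)^{\alpha_\nu}$. This is a non-zero element of the domain $E$.
We claim that, for $b=b_i$,
\begin{equation}\label{eq:step2}
\tau_L\big([E;(t-\theta)b]\big)\approx2^{1-k}\sum_\alpha\tau_L\big([E;(t-\theta)P_\alpha]\otimes[E;P_\alpha b]\big).
\end{equation}
For $k=1$ this is an equality, so let $k\ge2$.
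With the notation of Lemma \ref{lem:thom}, the tensor product is $[E\otimes_BE;\omega u^\alpha]$, where $\omega=(t-\theta)b(\theta')$.
Put
\[
E'=E[\theta']\big/\Big(\frac{p(\theta')-p(\theta)}{\theta'-\theta}\Big).
\]
The map $E\otimes_BE\to E\times E'$, whose first component sets $\theta'=\theta$, is an isomorphism over $F$.
By \eqref{eq:cong}, we may replace the tensor product by $[E;(t-\theta)bP_\alpha^2]\perp[E';\omega u^\alpha]$, and then delete the factor $P_\alpha^2$.
It remains to show that $2^{1-k}\tau_L(\Phi)\approx0$ for $\Phi={\perp_\alpha}[E';\omega u^\alpha]$.

Up to a positive scalar, $\Phi=[R;\omega]$, where $R=E'[y_1,\dots,y_{k-1}]/(y_\nu^2-u_\nu)_\nu$.
Lemma \ref{lem:thom} gives $-w^2=\sum_\nu q_\nu^2$ in $R$, with $q_\nu$ of degree $\poly(e)$.
The element $w$ is invertible in $R\otimes_BF$. Indeed, the $u_\nu$ are invertible because $p$ is irreducible over $F$, and $\theta'-\theta$ divides $p'(\theta)$ in $E'$.

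Choose pairwise anticommuting real symmetric matrices $\gamma_\nu$ with $\gamma_\nu^2=I$, of some size $\kappa$.
Then $U=\sum_\nu q_\nu\gamma_\nu$ satisfies $U^\top U=-w^2I$.
Consider the orthogonal sum of $\kappa$ copies of $\Phi$, as a form on $R[t]^\kappa$.
Its transform under $U$ is the negative of its transform under $w$.
Both maps are injective, and their matrices have entries of degree $\poly(e)$.
Since $\Phi$ has size $2^{k-1}k(k-1)$, two applications of \eqref{eq:cong} give
\[
2\kappa|\tau_L(\Phi)|\le4n\kappa\,2^{k-1}k^2\poly(e)/D.
\]
This proves \eqref{eq:step2}.

\emph{Step 3: induction.}
Fix $\alpha$.
The matrices $[E;(t-\theta)P_\alpha]$ and $[E;P_\alpha b_i]$ are nonsingular, and the latter have entries in $B$.
After constant changes of basis, their leading principal minors are non-zero.
Gram--Schmidt orthogonalization, written with minors, then transforms them into diagonal forms $\langle r_1,\dots,r_k\rangle$ and $\langle b_{i1},\dots,b_{ik}\rangle$ with $b_{i\nu}\in B$.
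The transformations and the diagonal entries have degree $\poly(e)$.
So the term with index $\alpha$ in \eqref{eq:step2} is
\[
\approx\sum_{\mu,\nu}\tau_L(r_\mu b_{i\nu})=\sum_{\mu,\nu}\tau_{L_\mu}(b_{i\nu}),\qquad L_\mu(q):=L(r_\mu q).
\]
The functionals $L_\mu$ do not depend on $i$.

By Hermite's theorem, for generic $\xi$ the number $\sum_\nu\sign b_{i\nu}(\xi)$ is the sum of $\sign(P_\alpha b_i)(\xi,\theta)$ over the real roots $\theta$ of $p(\xi,\cdot)$.
Hence \eqref{eq:jump} gives $\sum_{i\in J}\sum_\nu c_i\sign b_{i\nu}=0$ generically.
Apply the induction hypothesis to each $L_\mu$, sum over $\mu$, and average over $\alpha$.
This yields \eqref{eq:goal}.
\end{proof}

\begin{lemma}\label{lem:measure}
Let $g_1,\dots,g_m\in\R_d[x]$.
For all $L$ and $D$, there is $\mu:X(g)\to\R$ such that
\[
\Big|\tau_L(g^\alpha)-\sum_{\chi\in X(g)}\mu(\chi)\chi(\alpha)\Big|\le\frac{\poly(md)}D\qquad\text{for all }\alpha\in\F_2^m.
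\]
\end{lemma}

\begin{proof}
By duality, the $\ell^\infty$-distance from $(\tau_L(g^\alpha))_\alpha$ to the span of $X(g)$ is the maximum of $\sum_\alpha c_\alpha\tau_L(g^\alpha)$ over all $c$ orthogonal to $X(g)$ with $\sum_\alpha|c_\alpha|\le1$.
Lemma \ref{lem:sig} bounds this maximum.
\end{proof}

\section{Polynomial degree bounds for representations with few products}\label{sec:rep}

\subsection{The case of arbitrary denominators}

\begin{theorem}\label{th:generic}
Let $f,g_1,\dots,g_m\in\R_d[x]$ be non-zero, with $f\ge0$ on $\{g>0\}$.
If $A\subset\F_2^m$ is sufficient for $g$, then there is an identity
\begin{equation}\label{eq:generic}
\sigma f=\sum_{\alpha\in A}\sigma_\alpha g^\alpha
\end{equation}
of degree $\poly(md)$, where $\sigma$ and the $\sigma_\alpha$ are sums of squares, not all zero.
\end{theorem}

If $\{g>0\}$ is non-empty, then necessarily $\sigma\ne0$.

\begin{proof}
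Put $g_{m+1}=f$, $X=X(g_1,\dots,g_{m+1})$, and $\Gamma=g_A\cup\{-f\}$.
View $\F_2^m$ as the subspace $\alpha_{m+1}=0$ of $\F_2^{m+1}$, and let $e_{m+1}$ be the last basis vector.

There are at most $(|X|+1)^W=\poly(md)$ non-trivial characters that are products of at most $W$ elements of $X$.
Each equals $-1$ at a random vector with probability $1/2$.
So there is a subspace $H\subset\F_2^{m+1}$ of dimension $O_n(\log(2md))$ on which none of them is trivial.
In particular, distinct elements of $X$ have distinct restrictions to $H$.
By Lemma \ref{lem:split}, it suffices to prove $\iota(\Gamma\cup\Gamma_s)\le\poly(md)$ for every $s$ of depth at most $n$ on $H$.

Choose $D=\poly(md)$ so that the error bound $\eta$ of Lemma \ref{lem:measure}, applied to $g_1,\dots,g_{m+1}$, satisfies $(|X|+W)\eta<1$.
Suppose that $\iota(\Gamma\cup\Gamma_s)>2D+(m+1)d$.
Lemma \ref{lem:basic}(2) with $\pp=0$ gives a functional $L$ such that
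\begin{equation}\label{eq:values}
\tau_L(g^\alpha)=1\ \ (\alpha\in A),\qquad\tau_L(f)=-1,\qquad\tau_L(g^\alpha)=s(\alpha)\ \ (\alpha\in H).
\end{equation}
Let $\mu$ be given by Lemma \ref{lem:measure}, and take Fourier coefficients on $H$.
We get $|\hat s(\chi|_H)-\mu(\chi)|\le\eta$ for $\chi\in X$.
All other Fourier coefficients of $s$ have absolute value at most $\eta<1/W$, so they vanish by (D2).
Therefore the function
\[
\tilde s:=\sum_{\chi\in X}\hat s(\chi|_H)\,\chi
\]
on $\F_2^{m+1}$ extends $s$, and
\begin{equation}\label{eq:close}
|\tau_L(g^\alpha)-\tilde s(\alpha)|\le(|X|+1)\eta<1\qquad\text{for all }\alpha\in\F_2^{m+1}.
\end{equation}

At most $W$ characters occur in $\tilde s$. Let $Y$ be the group they generate.
By the choice of $H$, restriction to $H$ is injective on $Y$. This means that $\F_2^{m+1}=H+Y^\perp$.
Let $\pi$ be a linear projection onto $H$ with kernel contained in $Y^\perp$.
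Then $\tilde s=s\circ\pi$, so $\tilde s$ is $\pm1$-valued and has depth at most $n$.

By \eqref{eq:values} and \eqref{eq:close}, we have $\tilde s=1$ on $A$ and $\tilde s(e_{m+1})=-1$.
The restriction of $\tilde s$ to $\F_2^m$ has Fourier support in $X(g)$.
Since $A$ is sufficient, $\tilde s=1$ on all of $\F_2^m$.
The Fourier coefficient of $\tilde s$ at the character $\chi_0(\alpha)=(-1)^{\alpha_{m+1}}$ is thus
\[
2^{-m-1}\sum_{\alpha\in\F_2^m}\big(1-\tilde s(\alpha+e_{m+1})\big)>0.
\]
Hence $\chi_0\in X$.
So some real point satisfies $g>0$ and $f<0$, a contradiction.
\end{proof}

This gives a dichotomy. A family of products either fails on some instance in every degree, or succeeds on all instances in polynomial degree.

\begin{theorem}\label{th:iff}
For $A\subset\F_2^m$, the following statements are equivalent.
\begin{enumerate}
\item The set $A$ is $n$-blocking.
\item For every $d$ and all non-zero $f,g_1,\dots,g_m\in\R_d[x]$ with $f\ge0$ on $\{g>0\}$, there is a non-trivial identity \eqref{eq:generic} of degree $\poly(md)$.
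\item A non-trivial identity \eqref{eq:generic}, of some degree, exists whenever $f,g_1,\dots,g_m$ are monomials with $f\ge0$ on $\{g>0\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma \ref{lem:suff} and Theorem \ref{th:generic} show that (1) implies (2). Clearly (2) implies (3).

Suppose that $A$ misses the affine subspace $\{\alpha:U\alpha=U\beta\}$, where $U\in\F_2^{n\times m}$.
Let $g_j$ be the squarefree monomial whose exponent is the $j$-th column of $U$, and let $f=g^\beta$.
Fix a monomial order.
The leading term of a non-zero sum of squares has a positive coefficient and an even exponent.
So if some $\sigma_\alpha\ne0$, the right side of \eqref{eq:generic} is non-zero, and its leading exponent is congruent modulo $2$ to $U\alpha$ for some $\alpha\in A$.
The left side is zero or has leading exponent congruent to $U\beta$.
Hence \eqref{eq:generic} has only the trivial solution, and (3) fails.
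\end{proof}

\subsection{The case of strict inequalities}

Identity \eqref{eq:generic} carries no information where $\sigma$ vanishes.
The next lemma removes this defect and allows equality constraints.

\begin{lemma}\label{lem:ring}
Let $f,p,g_1,\dots,g_m,h_1,\dots,h_l\in\R_d[x]$, and suppose that $p$ vanishes on $S(g,-f)\cap V(h)$.
Call $Z\subset\{1,\dots,m\}$ \emph{active} if some point of $V(h)$ satisfies $p\ne0$ and $g_j=0$ for all $j\in Z$.

Let $G\subset\R_{md}[x]$ be finite.
Assume that for each active $Z$ there is a set $A_Z$, sufficient for $(g_j)_{j\notin Z}$, such that every $g^\alpha$ with $\alpha\in A_Z$ is congruent to a member of $G\cup\{1\}$ modulo the ideal $(g_j:j\in Z)$.
Then
\[
-p^{2k}\in Q_r(G\cup\{-f\})+I_r(h)
\]
for some $k\ge1$ and $r=\poly(md)$.
\end{lemma}

\begin{proof}
Put $h_0=\sum_jh_j^2$ and $M_r=Q_r(G\cup\{-f\})+I_r(h)$.
Let $D=\poly(md)$ bound the degree in Theorem \ref{th:generic} for at most $m+2$ constraints of degree at most $2d$.

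\emph{Step 1: one prime ideal.}
Let $\pp$ be a prime ideal with $h_0\in\pp$ and $p\notin\pp$.
We claim that there are $u,u'\in M_r$, with $r=\poly(md)$, such that
\begin{equation}\label{eq:prime}
u\notin\pp,\qquad u+u'\in\pp.
\end{equation}
Apply Lemma \ref{lem:basic}(2), in degree $D+d$, to the members of $G\cup\{1,-f\}$ outside $\pp$.
Its first alternative gives \eqref{eq:prime}, with $u$ any one of the terms.
So suppose that the second alternative gives a functional $L$.
Call a polynomial $a$ \emph{$L$-positive} if $L(aq^2)>0$ for all $q\in\R_D[x]\setminus\pp$.
This says that a form on $\R_D[x]/(\pp\cap\R_D[x])$ is positive definite.
The condition depends only on $a$ modulo $\pp$, and it is open among polynomials of bounded degree.

Put $Z=\{j:g_j\in\pp\}$.
If $Z$ is active, let $g'=(g_j)_{j\notin Z}$ and $A'=A_Z$.
Otherwise let $g'$ be empty and $A'=\{0\}$.
Put
\[
(f_0,w)=\begin{cases}
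\big(f,\ h_0+\sum_{j\in Z}g_j^2\big)&\text{if }f\notin\pp,\\[2pt]
\big(-1,\ f^2+h_0+\sum_{j\in Z}g_j^2\big)&\text{if }f\in\pp.
\end{cases}
\]
Then $w\in\pp$, and the polynomials $-f_0$, $g^\alpha$, and $p^2g^\alpha$ are $L$-positive for $\alpha\in A'$.
For $\delta,\varepsilon>0$, put
\[
b_1=1-\delta\|x\|^2-w/\varepsilon,\qquad b_2=p^2-\delta.
\]
Fix $\delta$ so small that all $g^\alpha b^\gamma$, with $(\alpha,\gamma)\in A'\times\F_2^2$, are $L$-positive.
This condition does not involve $\varepsilon$, since $w\in\pp$.

The polynomial $w$ has no zero on the compact set
\[
K=\{\delta\|x\|^2\le1,\ p^2\ge\delta,\ g'\ge0,\ f_0\le0\}.
\]
Indeed, a zero would show that $Z$ is active, and it would then be a point of $S(g,-f)\cap V(h)$ with $p\ne0$.
Choose $\varepsilon$ such that $w>\varepsilon$ on $K$.
Then $f_0>0$ on $\{g'>0,\ b_1>0,\ b_2>0\}$.
The set $A'\times\F_2^2$ is sufficient for $(g',b_1,b_2)$, as one sees by fixing the last two coordinates.
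So Theorem \ref{th:generic} gives an identity
\[
\sum_\nu a_\nu q_\nu^2=0
\]
with at least one term, where the $a_\nu$ are $L$-positive and $0\ne q_\nu\in\R_D[x]$.

Replace $x$ by $x+v$, with $v\in\R^n$ small.
The polynomials $a_\nu(x+v)$ remain $L$-positive.
Applying $L$, we find that $q_\nu(x+v)\in\pp$ for all small $v$.
The span of these translates contains all partial derivatives of $q_\nu$, hence a non-zero constant.
This contradiction proves \eqref{eq:prime}.

\emph{Step 2: descent on the dimension.}
We use two standard facts about an ideal $J\subset\R[x]$ given by generators of degree at most $e$.
\begin{itemize}
\item For each minimal prime $\pp$ of $J$, there is $y\notin\pp$ of degree $\poly(e)$ that lies in all other minimal primes.
This follows from B\'ezout's inequality and the fact that a complex variety is cut out by polynomials of degree at most its own degree \cite{heintz}, on taking real and imaginary parts.
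\item If $v\in\sqrt J$ has degree at most $e$, then $v^N$ is a combination of the generators, where $N$ and the degrees of the multipliers are $\poly(e)$.
This is the effective Nullstellensatz \cite{kollar} with Rabinowitsch's trick. We may prescribe the parity of $N$.
\end{itemize}

We construct ideals $J_0\subset\dots\subset J_{n+1}$ with two properties.
First, $J_i$ is generated by polynomials $q$ with $\pm q\in M_r$, where $r=\poly(md)$.
Second, every minimal prime of $J_i$ that does not contain $p$ has dimension at most $n-i$.
The identity $4\psi q=(\psi+1)^2q-(\psi-1)^2q$ shows that combinations of such generators with multipliers of degree $\poly(md)$ lie in $M_{\poly(md)}$.

Start with $J_0=(h_0)$.
Given $J_i$, consider a minimal prime $\pp$ of $J_i$ with $p\notin\pp$.
Take $u,u'$ from \eqref{eq:prime} and $y$ from the first fact.
Put $a=y^2u$ and $b=y^2u'$.
Then $a\notin\pp$ and $a+b\in\sqrt{J_i}$.
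By the second fact, $-(a+b)^N\in M_{\poly(md)}$ for some odd $N=\poly(md)$.
Since $N$ is odd, each $a^jb^{N-j}$ is a square times $a$ or a square times $b$.
Hence both $a^N$ and
\[
-a^N=-(a+b)^N+\sum_{j<N}\binom Nja^jb^{N-j}
\]
lie in $M_{\poly(md)}$.
Let $J_{i+1}$ be generated by $J_i$ and these elements $a^N$, one for each such $\pp$.
A prime that contains $J_{i+1}$ but not $p$ strictly contains one of these $\pp$. So the dimension drops as required.

After $n+1$ steps, $p\in\sqrt{J_{n+1}}$.
The second fact, with even $N$, gives the conclusion.
\end{proof}

\begin{theorem}\label{th:strict}
Let $g_1,\dots,g_m\in\R_d[x]$, and let $A\subset\F_2^m$ be $n$-blocking.
For all $f,h_1,\dots,h_l\in\R_d[x]$ with $f\ge0$ on $\{g>0\}\cap V(h)$, we have
\[
\sigma f-(fg_1\cdots g_m)^{2k}\in Q_r(g_A)+I_r(h)
\]
for some $k\ge1$ and $\sigma\in\Sigma^2[x]$, where $r$ and $\deg\sigma$ are $\poly(md)$.
For each fixed $g$, the same holds with probability at least $1-\delta$ when $A$ consists of $O_n(\log(2md/\delta))$ independent uniform vectors.
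\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:ring} with $p=fg_1\cdots g_m$ and with $(m+1)d$ in place of $d$.
Only $Z=\emptyset$ can be active, and $A$ is sufficient by Lemma \ref{lem:suff}.
\end{proof}

\subsection{The case of non-strict inequalities}

For $\alpha\in\F_2^m$ with $|\alpha|$ non-zero coordinates, let $e_j(g;\alpha)$ be the $j$-th elementary symmetric function of $(g_i)_{\alpha_i=1}$.

\begin{theorem}\label{th:closed}
Let $f,g_1,\dots,g_m,h_1,\dots,h_l\in\R_d[x]$, and put $S=S(g)\cap V(h)$.
Let $G$ be one of the following families.
\begin{itemize}
\item[(a)] $G=\{e_j(g;\alpha):\alpha\in A,\ 1\le j\le|\alpha|\}$, where $A$ is $n$-blocking.
\item[(b)] $G=g_A$, where at most $z$ of the $g_j$ vanish at any point of $V(h)$, and $A$ is $z$-sufficient for $g$.
\item[(c)] $G$ consists of all products of at most $n$ distinct constraints.
\end{itemize}
Then the following statements hold for some $k\ge1$ and $\sigma\in\Sigma^2[x]$, where $r$ and $\deg\sigma$ are $\poly(md)$.
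\begin{enumerate}
\item If $S=\emptyset$, then $-1\in Q_r(G)+I_r(h)$.
\item If $f>0$ on $S$, then $\sigma f-1\in Q_r(G)+I_r(h)$.
\item If $f\ge0$ on $S$, then $\sigma f-f^{2k}\in Q_r(G)+I_r(h)$.
\item If $f=0$ on $S$, then $-f^{2k}\in Q_r(G)+I_r(h)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We check the assumption on $G$ in Lemma \ref{lem:ring}.
In case (a), let $A_Z$ be the projection of $A$ to the coordinates outside $Z$. It is $n$-blocking.
If $\alpha\in A$ projects to $\alpha'$, then $e_{|\alpha'|}(g;\alpha)\equiv g^{\alpha'}$ modulo $(g_j:j\in Z)$, where $e_0=1$.
In case (b), active sets have at most $z$ elements.
In case (c), take for $A_Z$ the vectors of weight at most $n$ supported outside $Z$.

Now apply Lemma \ref{lem:ring}, with its pair $(f,p)$ replaced in turn by $(-1,1)$, $(f,1)$, $(f,f)$, and $(-1,f)$.
\end{proof}

\begin{remark}
In (a) we can take $|G|\le n2^nm(m+1)$.
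In (b), Lemma \ref{lem:suff} allows $(n+z)2^{n+z}(m+1)$ fixed products, or $O_{n,z}(\log(2md/\delta))$ random ones. Generic constraints satisfy the hypothesis with $z=n$.

Some hypothesis is needed for plain products.
For $m\ge n\ge2$, let $n-1$ of the constraints be $x_1,\dots,x_{n-1}$, let all others be $-x_n^2$, and let $f=x_1\cdots x_{n-1}$.
Put $x_n=0$ in statement 3 and argue as in Theorem \ref{th:iff}. This shows that the product of the $n-1$ chosen constraints must be present.
A family of plain products valid for all $g$ thus has at least $\binom m{n-1}$ members.
\end{remark}

\begin{remark}
The same families work in Schm\"udgen's theorem.
Let $S(g)$ be compact, with $u=R-\|x\|^2>0$ on it.
Statement 2 gives $\sigma u=1+q$ with $q\in Q_r(G)$, so $(1+q)u=\sigma u^2$ is a sum of squares.
By \cite[Lemma 9]{averkov}, a quadratic module that contains $q$ and $(1+q)u$ contains some $R'-\|x\|^2$.
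Statement 3 for $f=g_j$ shows that $S(G)=S(g)$.
By Putinar's theorem, every polynomial positive on $S(g)$ therefore lies in $\bigcup_rQ_r(G)$.
\end{remark}

\section{Size of exact relaxations based on the Fritz John conditions}\label{sec:pop}

Let $\bar\lambda=(\lambda_0,\dots,\lambda_m)$.
Define the $(n+m)\times(m+1)$ polynomial matrix $\varphi$ by
\[
\varphi(x)\bar\lambda=\Big(\lambda_0\nabla f-\sum_{j=1}^m\lambda_j\nabla g_j,\ \lambda_1g_1,\dots,\lambda_mg_m\Big).
\]
The Fritz John equations of \cite{mai1,mai2} are $h_{\FJ}=(\varphi\bar\lambda,\ 1-\|\bar\lambda\|^2)$.
The projection of $V(h_{\FJ})$ to $\R^n$ is the zero set of the single polynomial
\[
\Delta:=\det(\varphi^\top\varphi),\qquad\deg\Delta\le2d(m+1).
\]
As in \cite{mai2}, let $C(g)$ be the set of points at which the gradients of the vanishing constraints are linearly dependent.
The relaxation of order $r$ is the semidefinite program
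\[
\rho_r(f,G,h):=\sup\{\xi\in\R:f-\xi\in Q_r(G)+I_r(h)\}.
\]
It is formed in the variables $(x,\bar\lambda)$ for $h=h_{\FJ}$, and in $x$ alone for $h=\Delta$.

\begin{theorem}\label{th:pop}
Let $f,g_1,\dots,g_m\in\R_d[x]$.
Suppose that the infimum in \eqref{eq:pop} is attained and that $f(C(g)\cap S(g))$ is finite.
Let $G$ be any of the families of Theorem \ref{th:closed}, with $h=\Delta$.
Then there is $r=\poly(md)$ such that
\[
\rho_r(f,G,\Delta)=\rho_r(f,G,h_{\FJ})=f^\star.
\]
The program defining $\rho_r(f,G,\Delta)$ has $|G|+1$ semidefinite blocks, each of size $\poly(md)$.
\end{theorem}

\begin{proof}
A minimizer satisfies the Fritz John conditions, and the members of $G$ are non-negative on $S(g)$.
Hence both values are at most $f^\star$.

Put $S=S(g)\cap V(\Delta)$.
Let $x\in S\setminus C(g)$, and let $J=\{j:g_j(x)=0\}$.
A non-zero vector in the kernel of $\varphi(x)$ has $\lambda_0\ne0$.
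So $x$ is a critical point of $f$ on the semialgebraic manifold where the $g_j$, $j\in J$, vanish and have independent gradients.
By the semialgebraic Sard theorem \cite{bcr} and the hypothesis, $f(S)$ is finite.
Write $f(S)=\{t_1,\dots,t_N\}$.
Then $N$ is at most the number of connected components of $S$, which is $\poly(md)$ by \cite{milnor}.

We now follow the interpolation and perturbation argument of \cite{mai2}; see also \cite{dnp,nie}.
Put
\[
q=\sum_{i=1}^N(t_i-f^\star)\prod_{j\ne i}\Big(\frac{f-t_j}{t_i-t_j}\Big)^2\in\Sigma^2[x].
\]
The polynomial $u=f-f^\star-q$ has degree $\poly(md)$ and vanishes on $S$.
By Theorem \ref{th:closed}, $-u^{2k}\in Q_r(G)+I_r(\Delta)$ with $r=\poly(md)$. We may assume $2r\ge\deg q$.
The univariate polynomial $\psi(t)=1+t+t^{2k}/(2k)$ is non-negative, hence a sum of squares.
For every $\varepsilon>0$,
\[
f-f^\star+\varepsilon=q+\varepsilon\,\psi(u/\varepsilon)-\frac{\varepsilon^{1-2k}}{2k}u^{2k}\in Q_r(G)+I_r(\Delta).
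\]
Thus $\rho_r(f,G,\Delta)=f^\star$.
Finally,
\[
\Delta=\bar\lambda^\top\operatorname{adj}(\varphi^\top\varphi)\,\varphi^\top(\varphi\bar\lambda)+\Delta\,(1-\|\bar\lambda\|^2).
\]
So $I_r(\Delta)\subset I_{r+d(m+1)+1}(h_{\FJ})$, and the second equality follows after increasing $r$.
\end{proof}

\begin{remark}
Under the same hypotheses, \cite[Theorem 7]{mai2} uses $2^m$ blocks and an order given by nested towers.
Theorem \ref{th:pop} needs $O_n(m^2)$ blocks in general and $O_n(m)$ blocks for generic constraints.
It concerns the dimensions of the program, not the bit complexity of solving it.

Both hypotheses can be dropped if a multiplier is allowed.
By statement 2 of Theorem \ref{th:closed}, with family (a), $f^\star$ is always the supremum of all $\xi$ such that $-1\in Q_r(G\cup\{\xi-f\})$, where $r=\poly(md)$.
For each $\xi$, this is a semidefinite feasibility problem of polynomial size.
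\end{remark}

\section{Absence of uniform bounds for short products}\label{sec:lower}

The small families above contain products of many constraints.
We show that the number of factors must grow with the dimension, even when a ball constraint is present.

\begin{theorem}\label{th:lower}
Let $1\le k<n/2$, and write the variables as $(x_1,\dots,x_{n-1},y)$.
For $\varepsilon>0$, put $f=y^2$ and
\[
g=\Big(x_1-\varepsilon,\ \dots,\ x_{n-1}-\varepsilon,\ \ y-x_1\cdots x_{n-1},\ \ \tfrac12-\sum_ix_i^2-y^2\Big).
\]
Let $G$ consist of the products of at most $k$ distinct constraints.
Then $f(C(g))$ is finite.
For every $r$, all sufficiently small $\varepsilon$ satisfy
\[
\rho_r(f,G,h_{\FJ})\le0<\varepsilon^{2n-2}=f^\star.
\]
\end{theorem}

\begin{proof}
For small $\varepsilon$, the minimum is attained at $(\varepsilon,\dots,\varepsilon,\varepsilon^{n-1})$.

The gradients of $g_1,\dots,g_n$ are independent everywhere.
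So at a point of $C(g)$, the vector $(x,y)$ is a combination of the gradients of those $g_j$, $j\le n$, that vanish there.
If $y\ne0$, the coefficient of $\nabla g_n$ is $y$, and $y=x_1\cdots x_{n-1}$.
If moreover $x_i\ne\varepsilon$, then the $i$-th coordinate gives $x_i^2=-y^2$, which is impossible.
Hence $f(C(g))\subset\{0,\varepsilon^{2n-2}\}$.

In new variables $v_1,\dots,v_{n-1}$, let $\Gamma$ consist of the products of at most $k$ distinct members of
\[
v_1-1,\ \dots,\ v_{n-1}-1,\ -v_1\cdots v_{n-1},
\]
including the empty product.
Two different products could have leading exponents congruent modulo $2$ only if their index sets were complementary. This is excluded by $2k<n$.
So leading terms cannot cancel, and $\iota(\Gamma)=\infty$.
By Lemma \ref{lem:basic}(2), there is $L$ with $L(aq^2)>0$ for all $a\in\Gamma$ and $0\ne q\in\R_r[v]$.
For small $\varepsilon$, the same holds with $a$ replaced by $(\frac12-\varepsilon^2\|v\|^2)a$.

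Suppose that $f-\xi\in Q_r(G)+I_r(h_{\FJ})$.
Substitute $y=0$, $x=\varepsilon v$, and $\bar\lambda=(1,0,\dots,0)$.
Then $f$ and all entries of $h_{\FJ}$ become zero.
Applying $L$ gives $-\xi L(1)\ge0$, so $\xi\le0$.
\end{proof}

\begin{remark}
The case $k=1$ shows that the dependence on the coefficients in \cite[Theorem 16]{mai2} cannot be removed once $n\ge3$.
Theorem \ref{th:iff} is an exact criterion for the Nichtnegativstellensatz.
For the Fritz John hierarchy, Theorems \ref{th:pop} and \ref{th:lower} only place the necessary number of factors between $n/2$ and $n$. We do not know its exact value.
\end{remark}

\begin{thebibliography}{99}

\bibitem{averkov} G.~Averkov. Constructive proofs of some Positivstellens\"atze for compact semialgebraic subsets of $\R^d$. arXiv:1201.4066, 2012.

\bibitem{averkovhenk} G.~Averkov and M.~Henk. Representing simple $d$-dimensional polytopes by $d$ polynomials. \emph{Math. Program.}, 126, 2011.

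\bibitem{bdgp} A.~Bishnoi, J.~D'haeseleer, D.~Gijswijt, and A.~Potukuchi. Blocking sets, minimal codes and trifferent codes. arXiv:2301.09457, 2023.

\bibitem{bt} A.~Bishnoi and I.~Tomon. Explicit constructions of optimal blocking sets and minimal codes. arXiv:2411.10179, 2024.

\bibitem{bgp} G.~Blekherman, J.~Gouveia, and J.~Pfeiffer. Sums of squares on the hypercube. \emph{Math. Z.}, 284, 2016.

\bibitem{bsv} G.~Blekherman, G.~G. Smith, and M.~Velasco. Sharp degree bounds for sum-of-squares certificates on projective curves. \emph{J. Math. Pures Appl.}, 129, 2019.

\bibitem{blomenhofer} A.~Taveira Blomenhofer, S.~Gribling, D.~Henrion, M.~Korda, P.~Kumar, V.~Magron, L.~Slot, L.~F. Vargas, and J.~Vera. Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638, 2026.

\bibitem{bcr} J.~Bochnak, M.~Coste, and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{brocker} L.~Br\"ocker. Zur Theorie der quadratischen Formen \"uber formal reellen K\"orpern. \emph{Math. Ann.}, 210, 1974.

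\bibitem{buresi} J.~Bur\'esi and L.~Mah\'e. Reducing inequalities with bounds. \emph{Math. Z.}, 227, 1998.

\bibitem{dnp} J.~Demmel, J.~Nie, and V.~Powers. Representations of positive polynomials on noncompact semialgebraic sets via KKT ideals. \emph{J. Pure Appl. Algebra}, 209, 2007.

\bibitem{efrat} I.~Efrat and D.~Haran. On Galois groups over pythagorean and semi-real closed fields. \emph{Israel J. Math.}, 85, 1994.

\bibitem{heintz} J.~Heintz. Definability and fast quantifier elimination in algebraically closed fields. \emph{Theoret. Comput. Sci.}, 24, 1983.

\bibitem{huang} L.~Huang. Quantitative bounds on the exact relaxation order of the Sum-of-Squares hierarchy. arXiv:2612.20930, 2026.

\bibitem{jp} T.~Jacobi and A.~Prestel. Distinguished representations of strictly positive polynomials. \emph{J. Reine Angew. Math.}, 532, 2001.

\bibitem{kollar} J.~Koll\'ar. Sharp effective Nullstellensatz. \emph{J. Amer. Math. Soc.}, 1, 1988.

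\bibitem{krivine} J.-L. Krivine. Anneaux pr\'eordonn\'es. \emph{J. Analyse Math.}, 12, 1964.

\bibitem{lasserre} J.~B. Lasserre. Global optimization with polynomials and the problem of moments. \emph{SIAM J. Optim.}, 11, 2001.

\bibitem{lpr} H.~Lombardi, D.~Perrucci, and M.-F. Roy. An elementary recursive bound for effective Positivstellensatz and Hilbert's 17th problem. \emph{Mem. Amer. Math. Soc.}, 263, 2020.

\bibitem{mai1} N.~H.~A. Mai. Exact polynomial optimization strengthened with Fritz John conditions. arXiv:2205.04254, 2022.

\bibitem{mai2} N.~H.~A. Mai. Complexity for exact polynomial optimization strengthened with Fritz John conditions. arXiv:2205.11797, 2022.

\bibitem{milnor} J.~Milnor. On the Betti numbers of real varieties. \emph{Proc. Amer. Math. Soc.}, 15, 1964.

\bibitem{nie} J.~Nie. Polynomial optimization with real varieties. \emph{SIAM J. Optim.}, 23, 2013.

\bibitem{prestel} A.~Prestel. \emph{Lectures on Formally Real Fields}. Lecture Notes in Math. 1093, Springer, 1984.

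\bibitem{putinar} M.~Putinar. Positive polynomials on compact semi-algebraic sets. \emph{Indiana Univ. Math. J.}, 42, 1993.

\bibitem{scharlau} W.~Scharlau. \emph{Quadratic and Hermitian Forms}. Springer, 1985.

\bibitem{schmudgen} K.~Schm\"udgen. The $K$-moment problem for compact semi-algebraic sets. \emph{Math. Ann.}, 289, 1991.

\bibitem{stengle} G.~Stengle. A Nullstellensatz and a Positivstellensatz in semialgebraic geometry. \emph{Math. Ann.}, 207, 1974.

\bibitem{warren} H.~E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.}, 133, 1968.

\bibitem{zhao} Y.~Zhao and T.~Gan. Sharp degree bounds for Putinar certificates in terms of the positivity margin via analytic sums of squares. arXiv:2610.26976, 2026.

\end{thebibliography}
\end{document}
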